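# PAC-Learning of Weights from Qualitative Distance Information by Leaving Out One Block

Claude

*Autonomous unpublished manuscript*

## Abstract

Satoh and Okamoto proved that the weights and threshold of a weighted Euclidean distance are efficiently PAC-learnable from pairs labelled $NEAR$ or $FAR$. This paper gives a short proof from first principles. We cut the sample into $n+3$ blocks, where $n$ is the dimension. One linear dependence shows that some block can be deleted without changing the learner's answer, so the answer has passed one of $n+3$ hold-out tests. The proof needs no VC dimension, compression set or symmetrization. As in the original proof, polynomial-time linear programming is cited for the running time.

## Introduction

A case-based reasoning system needs a similarity function, and one would like to learn its weights from judgements that two cases are or are not similar. (Satoh & Okamoto 1994) shows that polynomially many random judgements suffice. Finding weights that fit the sample is a linear program. The difficulty is to show that they also fit unseen pairs.

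Four kinds of argument are known for this step.

1. **VC dimension.** (Satoh & Okamoto 1994) cites the half-space bound of (Blumer et al. 1989). That bound rests on a computation of the VC dimension, Sauer's lemma and a double-sample symmetrization.
2. **Compression.** (Littlestone & Warmuth 1986; Floyd & Warmuth 1995) treat hypotheses that can be rebuilt from $k$ examples, such as a vertex of the feasible region. One identifies these examples, takes a union bound over their possible positions, estimates the binomial coefficient, and solves $\binom Nk(1-\epsilon)^{N-k}<\delta$ for the sample size $N$. A recent argument of this type is Lemma 3.7 of (Abdalla et al. 2026).
3. **Leaving out one example.** (Vapnik & Chervonenkis 1974; Calafiore & Campi 2005) bound the number of examples whose removal changes the optimum, the latter by Helly's theorem. An extra example and an exchangeability argument turn this into a bound on the expected error. Markov's inequality then gives a sample size proportional to $1/\delta$.
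4. **Stable compression.** (Bousquet et al. 2020) is the closest work. It starts from a compression scheme of size $k$ that is unaffected by deleting other examples, cuts the sample into $2k$ blocks, and takes a union bound over $\binom{2k}{k}$ unions of blocks. This gives the optimal order of sample size.

The last three arguments first establish which individual examples matter, or how many, and then convert this into a probability bound. In this paper, we omit the first stage and apply the geometry directly to blocks.

For example, suppose that the weights are known and that we take the largest $NEAR$ distance in the sample as the threshold. Cut the sample in half. One half can be deleted without changing the answer. So if the answer is poor, one of two events has occurred: the first half produced a poor threshold that fits the second half, or the reverse. Each is unlikely, because the halves are independent. We show that this argument still works when the weights are unknown, with $n+3$ blocks in place of two. No subsets are counted, and the number of events does not depend on $N$, so the sample size can be read off directly.

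The ingredients are old. The geometric step is the one in the proof of Helly's theorem in (Radon 1921), and its conclusion also follows from known bounds on support constraints (Calafiore & Campi 2005). Lexicographic tie-breaking is standard (Matoušek et al. 1996). The use of blocks comes from (Bousquet et al. 2020), which also has a recursive learner that omits each block in turn. (Kamp et al. 2017) uses Radon points of hypotheses to parallelize learners whose guarantees are already given. Our contribution is the direct argument, which we have not seen elsewhere.

## Formal Problem Description

For $A,B\in E^n$ and $W\in[0,\infty)^n$, write

$$dist_W(A,B)=\sum_{i=1}^n W_{(i)}(A_{(i)}-B_{(i)})^2 .$$

This is a linear function of $W$.

Fix an arbitrary probability distribution $\mathbf P$ on $E^n$, a target $W^*\in[0,\infty)^n$ and a threshold $D^*>0$, all unknown to the learner. A teacher draws $N$ pairs independently from $\mathbf P^2$. A pair $(A,B)$ is labelled $NEAR$ if $dist_{W^*}(A,B)\le D^*$, and $FAR$ otherwise.

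A hypothesis $(W,D)$ labels pairs by the same rule. It is an *$\epsilon$-approximation* of $(W^*,D^*)$ if the pairs that it mislabels have $\mathbf P^2$-probability at most $\epsilon$. Otherwise we call it *bad*.

We order vectors lexicographically: $u\preceq v$ if $u-v$ is zero or its first nonzero coordinate is negative. Such differences are closed under nonnegative combinations, so **a weighted average of vectors is $\preceq$ the greatest of them**. Every nonempty polyhedron in $[0,\infty)^d$ has a *least* point, obtained by minimizing the first coordinate, then the second among the minimizers, and so on.

For the running time only, we cite the following result (Karmarkar 1984): a rational linear program that has an optimum can be solved exactly in time polynomial in its binary length. As with the original proof, which uses the same result, time is therefore measured against the binary size of rational input pairs. The probability bound holds for arbitrary real pairs.

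**Theorem 1 (Satoh & Okamoto 1994)** *There is an algorithm with the following properties for every $\mathbf P$, $W^*$, $D^*$ and all $\epsilon,\delta\in(0,1)$.*

1. *It reads a number of labelled pairs that is polynomially bounded in $n$, $\frac1\epsilon$ and $\frac1\delta$, namely*
$$N=(n+3)\,m,\qquad m=\left\lceil\frac1\epsilon\ln\frac{n+3}{\delta}\right\rceil .$$
2. *It returns $W\in[0,\infty)^n$ and $D>0$.*
3. *Its answer is bad with probability less than $\delta$.*
4. *It runs in time polynomial in the size of the pairs.*

**Proof:**

1. *The algorithm.* Take the $d=n+1$ unknowns $(W,D)$, the side conditions $W\ge0$ and $D\ge1$, and one linear inequality for each pair:
$$dist_W(A,B)\le D\ \text{ for } NEAR,\qquad dist_W(A,B)\ge D+1\ \text{ for } FAR.$$
Since the sample is finite, a sufficiently large multiple of $(W^*,D^*)$ solves this system. The algorithm returns the least solution $v$. Note that a hypothesis that mislabels a pair violates the inequality of that pair.

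2. *Some block can be deleted.* Cut the sample into $d+2=n+3$ consecutive blocks of $m$ pairs. Let $v_j$ be the least solution when the inequalities of block $j$ are deleted, so that $v_j\preceq v$. We claim that $v_j=v$ for some $j$.

   The $d+2$ vectors $(v_j,1)\in\mathbb R^{d+1}$ are linearly dependent. Thus $\sum_j\lambda_jv_j=0$ and $\sum_j\lambda_j=0$ for some $\lambda_j$ that are not all zero. Scale them so that the positive ones sum to $1$. Then
$$u=\sum_{\lambda_j>0}\lambda_jv_j=\sum_{\lambda_j<0}(-\lambda_j)v_j$$
is a weighted average in two ways, with disjoint sets of indices. For any $j$, one of the two averages omits the index $j$. All the points in that average satisfy block $j$ and the side conditions, and hence so does $u$. Therefore $u$ solves the whole system, and
$$v\preceq u\preceq\max_j v_j\preceq v .$$
This proves the claim.

3. *The deleted block is a test set.* If $v$ is bad, then by step 2 one of the $n+3$ events "$v_j$ is bad and satisfies block $j$" occurs. Fix $j$ and condition on the pairs outside block $j$, which determine $v_j$. If $v_j$ is bad, it satisfies the inequalities of the $m$ independent pairs in block $j$ with probability at most $(1-\epsilon)^m$. Hence
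$$\Pr[v\text{ is bad}]\le(n+3)(1-\epsilon)^m<(n+3)e^{-\epsilon m}\le\delta .$$
(These events are measurable, because least solutions are semialgebraic functions of the sample.)

4. *Running time.* We find $v$ with $d$ linear programs, each minimizing one coordinate with the earlier ones fixed. Each minimization passes to a face, so $v$ is a vertex of the original polyhedron. By Cramer's rule its coordinates, which are the values we fix, have polynomial length. So each program takes polynomial time. □

Figure 1 shows the algorithm. The blocks occur only in its analysis.

```
Least_solution(ε, δ, n)
begin
  Read (n+3)⌈(1/ε) ln((n+3)/δ)⌉ labelled pairs.
  Start from the constraints W ≥ 0 and D ≥ 1.
  For each NEAR pair (A,B), require dist_W(A,B) ≤ D.
  For each FAR pair (A,B), require dist_W(A,B) ≥ D + 1.
  For x = W_(1), ..., W_(n), D in turn,
    minimize x and fix it at its minimum.
  Return (W, D).
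end
```

Figure 1: learning by the least solution

## Extension

The proof of Theorem 1 is complete. In this section, we recover the remaining results of (Satoh & Okamoto 1994): learning from relative distances, and the explicit sample sizes.

For relative distances, the teacher draws triples $(A,B,C)$ independently from $\mathbf P^3$ and reports whether $dist_{W^*}(A,B)\le dist_{W^*}(A,C)$. A weight vector $W$ is *bad* if it answers this question wrongly with $\mathbf P^3$-probability greater than $\epsilon$.

**Theorem 2 (Satoh & Okamoto 1994)** *There is an algorithm with the following properties for every $\mathbf P$, $W^*$ and all $\epsilon,\delta\in(0,1)$.*

1. *It reads $(n+2)\lceil\frac1\epsilon\ln\frac{n+2}\delta\rceil$ labelled triples and returns $W\in[0,\infty)^n$.*
2. *Its answer is bad with probability less than $\delta$.*
3. *It runs in time polynomial in the size of the triples.*

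**Proof:** Take $d=n$ unknowns with the side condition $W\ge0$. For each triple, according to its label, require
$$dist_W(A,B)\le dist_W(A,C)\qquad\text{or}\qquad dist_W(A,B)\ge dist_W(A,C)+1 .$$
A large multiple of $W^*$ is a solution, and a wrong answer on a triple violates its inequality. Return the least solution. Steps 2–4 above apply with $d+2=n+2$ blocks. □

The same algorithms need fewer examples than we have asked for. The order of the following bound is known (Campi & Garatti 2008; Bousquet et al. 2020; Berger 2025). We derive it from step 2 by a count in the style of (Clarkson & Shor 1989). (Berger 2025) has a related argument with subsamples of a fixed size.

**Theorem 3** *Let $d=n+1$ for pairs and $d=n$ for triples. The least solution for $N$ examples is bad with probability at most $2^{d+1}(1-\epsilon/2)^N$. This is less than $\delta$ whenever*
$$N\ge\frac2\epsilon\left((d+1)\ln2+\ln\frac1\delta\right).\qquad(1)$$

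**Proof:** For $S\subseteq\{1,\dots,N\}$, let $v_S$ be the least solution for the examples indexed by $S$. Let $v$ be the least solution for all the examples.

1. Step 2 did not use the sizes or positions of the blocks. So if $|S|\ge d+2$, we can cut $S$ into $d+2$ nonempty blocks and delete one without changing $v_S$. Repeating this gives a set $T$ with $|T|\le d+1$ and $v_T=v$. Every $S\supseteq T$ has $v_T\preceq v_S\preceq v$. Hence $v_S=v$ for at least $2^{N-d-1}$ sets $S$.

2. Let $Z$ count the sets $S$ for which $v_S$ is bad and satisfies all the inequalities outside $S$. If $v$ is bad, then $Z\ge2^{N-d-1}$. For each fixed $S$, conditioning on the examples in $S$ shows that it is counted with probability at most $(1-\epsilon)^{N-|S|}$. Therefore
$$2^{N-d-1}\Pr[v\text{ is bad}]\le\mathbb E Z\le\sum_S(1-\epsilon)^{N-|S|}=(2-\epsilon)^N .$$

The last assertion follows from $1-\epsilon/2<e^{-\epsilon/2}$. □

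The sample size in the proofs of (Satoh & Okamoto 1994) is
$$\max\left(\frac4\epsilon\log_2\frac2\delta,\ \frac{8d}\epsilon\log_2\frac{13}\epsilon\right).$$
A maximum is at least the average of its two terms, so this exceeds $\frac2\epsilon(2d+\ln\frac1\delta)$ and satisfies (1). Their sample sizes therefore suffice here as well.

## Conclusion

The learnability of weights from qualitative distance information follows from one linear dependence and $n+3$ hold-out estimates. The same argument handles relative distances, and one further count gives a smaller sample size than the original, with no factor $\log\frac1\epsilon$. The argument analyses one algorithm, the one returning the least solution, which is all that the theorems require. Unlike the VC argument, it makes no claim about other consistent solutions.
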